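# The Regularity of the Stratification of Polynomials by Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Zeng partition the complex polynomials of a given degree into factorization manifolds. This paper asks whether the partition looks the same at all points of one manifold. We prove that it is always locally topologically trivial, with a weighted norm of the residual of the numerical factorization as control function. Whitney regularity, in contrast, has a sharp threshold. For total degree $d$ in at least two variables it holds if and only if $d\le5$. For bivariate polynomials of bidegree $(m_1,m_2)$ it holds if and only if $\min(m_1,m_2)\le3$. It can fail even at powers of smooth curves, for instance at the fifth power of a smooth plane cubic with $j$-invariant $-25/2$.

## 1 Introduction

The factorization of polynomials with inexact coefficients rests on a geometric picture. Wu and Zeng [18] showed that the polynomials with a prescribed factorization structure form a complex manifold, and they determined which of these manifolds lie in the closures of others. The numerical factorization is then a projection onto the most singular manifold near the data. They describe the resulting space as topologically stratified. Closure relations, however, do not tell us whether the surrounding manifolds are arranged in the same way at every point of a given one.

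**Example 1.1.** Let $l_1=x_1$, $l_2=x_2$ and $l_3=x_1+x_2+t$. The sextics $y_t=l_1^2\,l_2^2\,l_3^2$ lie on one factorization manifold, and their numerical factorizations remain well conditioned as $t\to0$. *Are the factorable polynomials arranged around $y_0$ as they are around $y_t$ for $t\neq0$?*

Topologically they are. We shall see that a homeomorphism between neighborhoods of the two points preserves the factorization structure of every polynomial. Metrically they are not. Consider the variety of products of three quadratics. Its multiplicity at a point is the limiting ratio of its volume in a small ball to that of a linear space. Table 1 shows that this number jumps when the three lines become concurrent. □

| $y_t$ as a product of three quadratics | contribution, $t\ne0$ | contribution, $t=0$ |
|---|---|---|
| $l_1^2\cdot l_2^2\cdot l_3^2$ | 1 | 1 |
| $l_1l_2\cdot l_1l_2\cdot l_3^2$ and two similar products | $3\times16$ | $3\times16$ |
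| $l_2l_3\cdot l_1l_3\cdot l_1l_2$ | 64 | 128 |
| **multiplicity** | **113** | **177** |

*Table 1: The multiplicity at $y_t$ among bivariate sextics, as computed in §4.*

Our results are as follows. The residual of a numerical factorization splits into components according to their divisibility by the computed factors. Suitable weights on these components give a control function in the sense of Bekka. Hence the stratification is locally topologically trivial in every degree and any number of variables (Topological Triviality Theorem).

The Euclidean norm is less well behaved. At a polynomial without cubed factors, the multiplicity of each adjacent manifold has a closed formula, and Whitney regularity is equivalent to a constant rank condition (Cubefree Multiplicity Theorem). In two or more variables, Whitney regularity holds exactly up to total degree five. For bivariate bidegrees it holds exactly when one entry is at most three (Whitney Threshold Theorem).

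One might hope to restore regularity by subdividing according to the topology of the hypersurface, which would separate the two cases of Example 1.1. This does not suffice. Regularity fails at suitable powers of smooth plane cubics whose $j$-invariants form a dense subset of the negative real axis (Exceptional Modulus Theorem).

In one variable, factorization manifolds go back to Kahan [10], and the question is elementary. The stratification is locally a product over clusters of roots (cf. [11]), and translating each cluster trivializes it analytically. In several variables the factors intersect and this argument is unavailable. Besides [18], the closest works known to us are those of Catalisano et al. [5], on tangent spaces at general points and secant varieties of varieties of reducible forms, and of Chen [6], who uses the decomposition by degrees of factors to compute cohomology. The regularity of the stratification does not appear to have been studied.

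That topological triviality does not imply the Whitney conditions was shown by Briançon and Speder [3] with weighted homogeneous examples; see also [2]. Weighted control functions are an established tool [1, 7]. The point here is that factorization carries intrinsic weights, however singular the factors and their intersections are. Exceptional moduli occur in a different stratification, that of plane quartics by singularity type, studied by Bruce and Giblin [4]. Cancelling low order terms in a product $\prod(1+tu_i)$, as we do in §6, is a device familiar from border complexity [12].

## 2 Preliminaries

Polynomials are in $\mathbb C[x_1,\dots,x_\ell]$. The **degree** is either the total degree or, as in [18], the **$\ell$-tuple degree** $(\deg_{x_1},\dots,\deg_{x_\ell})$, ordered componentwise. Statements apply to both unless we specify one. Let $\mathbb P^{\mathbf m}$ be the space of polynomials of degree at most $\mathbf m$, with the Euclidean coefficient norm, and let $\mathscr P^{\mathbf m}$ be the open subset of degree exactly $\mathbf m$. By compactness, $\|PQ\|$ is comparable to $\|P\|\|Q\|$ in bounded degree. Constants in $O(\cdot)$ are uniform near the base point under discussion.

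A product $F_1^{a_1}\cdots F_s^{a_s}$ of pairwise coprime irreducible polynomials of degrees $\mathbf m_i$ has **structure** $\mathbf m_1^{a_1}\cdots\mathbf m_s^{a_s}$. A **stratum** is a nonempty set consisting of all polynomials with one structure. We use the following facts from [18, §§3–4], whose proofs apply equally to the total degree. Each stratum is a complex manifold on which the factors can be chosen locally as holomorphic functions. Its closure in $\mathscr P^{\mathbf m}$ consists of all products $F_1^{a_1}\cdots F_s^{a_s}$ with $\deg F_i=\mathbf m_i$, and is a union of strata. Strata are connected, being images of Zariski open subsets of vector spaces.

Fix a stratum $Y$, a point $y_0\in Y$, and $p\in\mathbb C^\ell$ with $y_0(p)\ne0$. A polynomial is **normalized** if its value at $p$ is 1. For $y\in Y$ near $y_0$, write $y=y(p)\,g_1^{k_1}\cdots g_r^{k_r}$ with normalized irreducible factors $g_j=g_j(y)$. Then
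$$T_yY=\sum_j (y/g_j)\,\mathbb P^{\deg g_j}.$$

A **grouping** is a list of integers $a_i\geq1$ and nonzero vectors $\nu_i\in\mathbb Z_{\ge0}^r$, for $i=1,\dots,s$, with $\sum a_i\nu_i=(k_1,\dots,k_r)$. Put $G_i=\prod_jg_j^{\nu_{ij}}$ and $\mathbf m_i=\deg G_i$. On the affine space of tuples $(\alpha,F)=(\alpha,F_1,\dots,F_s)$, with $\alpha\in\mathbb C$ and normalized $F_i\in\mathbb P^{\mathbf m_i}$, define
$$\mu(\alpha,F)=\alpha F^a,\qquad F^a:=F_1^{a_1}\cdots F_s^{a_s}.$$
The map $\sigma(y)=(y(p),G_1,\dots,G_s)$ satisfies $\mu(\sigma(y))=y$. The **corank** of the grouping at $y$ is $\dim\ker d\mu_{\sigma(y)}$.

The grouping has **type** $X$ if $X$ is the stratum with structure $\mathbf m_1^{a_1}\cdots\mathbf m_s^{a_s}$, listed in a fixed order. The map $\mu$ is proper over $\{f:f(p)\ne0\}$. By unique factorization, $\mu^{-1}(y)$ consists of the points $\sigma(y)$ for the finitely many groupings of type $X$. Thus the factorization of each $f\in X$ near $y_0$ is near one of the points $\sigma(y_0)$.

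A stratification is **(c)-regular** if a neighborhood of each stratum $Y$ carries a $C^1$ function $\rho\ge0$, with zero set $Y$, that has the following property. Whenever points $f_n$ of another stratum $X$ converge to $y_0\in Y$, the restriction $\rho|_X$ is a submersion at $f_n$ for large $n$, and every limit of the spaces $\ker d(\rho|_X)_{f_n}$ contains $T_{y_0}Y$.

**Lemma 2.1** (Bekka [1])**.** *A (c)-regular stratification is locally topologically trivial. That is, each point of a stratum $Y$ has a neighborhood homeomorphic, preserving strata, to the product of a ball in $Y$ and a stratified set.*

The pair $(X,Y)$ is **Whitney regular** at $y_0$ if, whenever $f_n\in X$ and $y_n\in Y$ tend to $y_0$ and both $T_{f_n}X$ and the lines spanned by $f_n-y_n$ converge, the first limit contains the second. A stratification is Whitney regular if this holds for all pairs at all points.

**Lemma 2.2.** *Let $X,Y$ be smooth irreducible locally closed algebraic subsets of a complex vector space, with $y_0\in Y\subset\overline X\setminus X$.*

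*(i) (Verdier [17]) If $\operatorname{dist}(v,T_fX)=O(\|f-y\|\,\|v\|)$ for $f\in X$ and $y\in Y$ near $y_0$ and all $v\in T_yY$, then $(X,Y)$ is Whitney regular at $y_0$.*

*(ii) (Hironaka [9], Teissier [15, Ch. V]; see also [14]) If $(X,Y)$ is Whitney regular at $y_0$, then $\operatorname{mult}_y\overline X$ is constant for $y\in Y$ near $y_0$. Moreover, the normal cone of $\overline X$ along $Y$ has fiber dimension $\dim X-\dim Y$ at $y_0$. Consequently, the set $C(y_0)$ of limits*
$$\lim\,(f_n-y_n)/t_n,\qquad f_n\in\overline X,\quad y_n\in Y,\quad f_n,y_n\to y_0,\quad t_n\in\mathbb C\setminus\{0\},$$
*lies in an algebraic set of dimension $\dim X$.*

## 3 The weighted residual and topological triviality

Let $\kappa=\max_jk_j$. For a divisor $G$ of $y$ and $h\geq0$, define
$$V_h(G)=\{P\in\mathbb P^{\deg G}:\ P/G\text{ has a pole of order at most }h\text{ along each }g_j\}.$$
This is the space of multiples of a fixed monomial in the $g_j$, so it forms a holomorphic vector bundle as $y$ varies. We have $V_0(G)=\mathbb CG$, $V_\kappa(G)=\mathbb P^{\deg G}$ and $T_yY\subset V_1(y)$.

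Let $\pi$ be the real analytic nearest point projection of a tubular neighborhood onto $Y$. It is the map that produces the numerical factorization in [18]. For $y=\pi(f)$, the residual $f-y$ is orthogonal to $T_yY$, and this property characterizes $\pi(f)$ locally. Writing $\ominus$ for the orthogonal complement, we decompose
$$f-y=r_1+\dots+r_\kappa,\qquad r_1\in V_1(y)\ominus T_yY,\qquad r_h\in V_h(y)\ominus V_{h-1}(y)\quad(h\ge2).$$
The **weighted residual** of $f$ is
$$\rho(f)=\sum_{h=1}^\kappa\|r_h\|^{2K/h},\qquad K=\kappa!.\tag{1}$$
It is real analytic on the whole tubular neighborhood and vanishes exactly on $Y$.

We now introduce matching coordinates on the factors. Fix a grouping. For $h\ge1$, let $E_h$ be the space of tuples $(c,P_1,\dots,P_s)$ with $c\in\mathbb C$, $P_i\in V_h(G_i)$ and $P_i(p)=0$. Then $E_\kappa$ is the whole tangent space of the domain of $\mu$. Put $E_0=d\sigma(T_yY)\subset E_1$ and $Z_h=E_h\ominus E_{h-1}$. We trivialize these bundles near $y_0$ by real analytic unitary frames.

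The differential $d\mu$ maps $E_0$ isomorphically onto $T_yY$. By the implicit function theorem, the points near $\sigma(y_0)$ at which $\pi\circ\mu$ takes the value $y$ are therefore exactly
$$\Psi(y,z)=\sigma(y)+z+\psi(y,z),\qquad z=(z_1,\dots,z_\kappa)\in Z_1\oplus\dots\oplus Z_\kappa\ \text{ small}.$$
Here $\psi(y,z)\in E_0$ is real analytic and $\psi(y,0)=0$. For real $t$ put
$$t\cdot z=(tz_1,t^2z_2,\dots,t^\kappa z_\kappa),\qquad\Phi(y,z,t)=\mu(\Psi(y,t\cdot z)).$$

**Lemma 3.1.** *We have $\rho(\Phi(y,z,t))=t^{2K}H(y,z,t)$, where $H$ is real analytic and $H(y,z,0)>0$ for $z\ne0$.*

*Proof.* Fix $y$ and $z$, and expand $(\alpha,F)=\Psi(y,t\cdot z)$ and $f=\alpha F^a$ in powers of $t$.

Let $\mathcal R$ be the ring of formal series $\sum\phi_ht^h$ in which $\phi_h$ is a rational function with poles of order at most $h$ along each $g_j$. For $h\geq1$, the coefficient of $t^h$ in $(\alpha,F)$ lies in $z_h+E_0\subset E_h$, where $z_h=0$ for $h>\kappa$. Hence $F_i/G_i\in\mathcal R$, and so $f/y\in\mathcal R$. This means that
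$$f=y+\sum_{h\ge1}f_ht^h,\qquad f_h\in V_h(y),\qquad f_h\perp T_yY.$$
It follows that $r_h=t^hr_h^0+O(t^{h+1})$, where $r_h^0$ is the $h$-th component of $f_h$. This gives the factorization, with $H(y,z,0)=\sum\|r_h^0\|^{2K/h}$.

Suppose that all $r_h^0$ vanish. Then $f_1=0$ and $f_h\in V_{h-1}(y)$ for all $h\geq 1$. For each $j$, the map
$$\Lambda_j\Big(\sum\phi_ht^h\Big)=\sum\,(g_j^h\phi_h)\big|_{g_j=0}\;t^h$$
is a ring homomorphism from $\mathcal R$ to the power series over the function field of $\{g_j=0\}$. Therefore
$$1=\Lambda_j(f/y)=\prod_i\Lambda_j(F_i/G_i)^{a_i}.$$
Each $\Lambda_j(F_i/G_i)$ is a polynomial in $t$, of degree at most $\nu_{ij}$, with constant term 1. Hence each equals 1. Thus the coefficient of $t^h$ in $F_i$ lies in $V_{h-1}(G_i)$ for all $h\ge1$.

For $h\ge2$ this gives $z_h\in E_{h-1}$, so $z_h=0$. The coefficient of $t$ in $F_i$ lies in $\mathbb CG_i$ and vanishes at $p$, so it is zero. The coefficient of $t$ in $\alpha=f(p)$ is $f_1(p)=0$. Hence $z_1\in E_0$, and $z_1=0$ as well. □

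**Theorem 3.2 (Topological Triviality Theorem).** *For every $\ell$ and every total or $\ell$-tuple degree $\mathbf m$, the stratification of $\mathscr P^{\mathbf m}$ by factorization structure is (c)-regular, with the control functions (1). In particular, it is locally topologically trivial.*

*Proof.* Let $f_n\in X\neq Y$ converge to $y_0\in Y$. After passing to a subsequence, the factorizations of the $f_n$ converge to $\sigma(y_0)$ for one grouping. Since $f_n\notin Y$, we can write $f_n=\Phi(y_n,z_n,t_n)$, with $z_n$ on a fixed small sphere, $y_n\to y_0$ and $t_n\to0^+$. Irreducibility and coprimality are open conditions in fixed degree, so $\Phi$ maps a neighborhood of $(y_n,z_n,t_n)$ into $X$.

By Lemma 3.1 and compactness of the sphere, $H$ is bounded away from zero at these points for large $n$. Hence
$$\partial_t(\rho\circ\Phi)=t^{2K-1}(2KH+t\,\partial_tH)\neq0,$$
and $\rho|_X$ is a submersion at $f_n$.

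Extend $v\in T_{y_0}Y$ to a continuous vector field on $Y$. The vector
$$\Big(v,\ 0,\ -\frac{t\,\partial_vH}{2KH+t\,\partial_tH}\Big)$$
at $(y_n,z_n,t_n)$ annihilates $\rho\circ\Phi$, and its last entry tends to zero. Its image under $d\Phi$ lies in $\ker d(\rho|_X)_{f_n}$. This image tends to $v$ because $\Phi(y,z,0)=y$. This proves (c)-regularity, and Lemma 2.1 gives the last assertion. □

The same lemma yields the multivariate form of the classical Hölder bound for roots.

**Corollary 3.3.** *For $y\in Y$ near $y_0$ and $(\alpha,F)$ near $\sigma(y_0)$,*
$$\|(\alpha,F)-\sigma(y)\|=O\big(\|\alpha F^a-y\|^{1/\kappa}\big).$$

*Proof.* Let $f=\alpha F^a$ and $\hat y=\pi(f)$. Unless $(\alpha,F)=\sigma(\hat y)$, write $(\alpha,F)=\Psi(\hat y,t\cdot z)$ with $z$ on the fixed sphere and $t>0$. The distance to $\sigma(\hat y)$ is $O(t)$, and $t=O(\rho(f)^{1/(2K)})=O(\|f-\hat y\|^{1/\kappa})$. Finally, $\|f-\hat y\|\le\|f-y\|$ and $\|\hat y-y\|\le2\|f-y\|$. □

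## 4 Regularity at cubefree polynomials

To prove Whitney regularity, we move an approximate factorization along $Y$ without increasing the order of its backward error. Strata are cones, so we may take $y_0$ to be normalized.

**Definition 4.1.** A grouping is **transportable** at $y_0$ if there is a neighborhood $\Omega$ of $y_0$ among the normalized elements of $Y$ with the following property. For every $y\in\Omega$ and every normalized $F$ near $(G_i(y_0))_i$, there is a holomorphic map $y'\mapsto F'\in\prod\mathbb P^{\mathbf m_i}$ on $\Omega$ such that $F'=F$ at $y'=y$ and
$$\|F'\|=O(1),\qquad\|F'^a-y'\|=O(\epsilon),\qquad\text{where }\epsilon:=\|F^a-y\|.$$
The constants are independent of $y$, $F$ and $y'$.

**Lemma 4.2.** *If every grouping of type $X$ is transportable at $y_0$, then $(X,Y)$ is Whitney regular at $y_0$.*

*Proof.* Let $f=F^a\in X$ and $y\in Y$ be normalized and near $y_0$. Apply Cauchy's estimate to $y'\mapsto F'^a-y'$ at $y'=y$. It shows that each $v\in T_yY$ with $v(p)=0$ is within $O(\epsilon\|v\|)$ of $T_fX$. The remaining direction $y\in T_yY$ is within $\epsilon$ of $f\in T_fX$. Normalizing arbitrary $f$ and $y$ near $y_0$ changes neither tangent space and increases their distance by at most a bounded factor. Lemma 2.2(i) now applies. □

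A polynomial is **cubefree** if all its multiplicities are at most two.

**Lemma 4.3.** *If $y_0$ is cubefree, then a grouping whose corank is constant on $Y$ near $y_0$ is transportable.*

*Proof.* Let $\Delta=F-G(y)$, where $G=(G_i)_i$, and let $J_y$ be the differential of $F\mapsto F^a$ at $G(y)$. Evaluation at $p$ shows that $\ker J_y=\ker d\mu_{\sigma(y)}$. By Corollary 3.3, $\|\Delta\|^2=O(\epsilon)$, and hence $J_y\Delta=O(\epsilon)$. Since the rank is constant, $\Delta$ is within $O(\epsilon)$ of $\ker J_y$.

Choose linear automorphisms $\tau$, holomorphic in $(y,y')$ and equal to the identity for $y'=y$, that carry $\ker J_y$ to $\ker J_{y'}$. Then $F'=G(y')+\tau\Delta$ satisfies $F'^a-y'=J_{y'}\tau\Delta+O(\|\Delta\|^2)=O(\epsilon)$. □

**Theorem 4.4 (Cubefree Multiplicity Theorem).** *Let $Y\subset\overline X\setminus X$ be a stratum of cubefree polynomials. Let $\operatorname{aut}(X)$ be the number of permutations of $1,\dots,s$ that preserve the pairs $(\mathbf m_i,a_i)$ in the structure of $X$. Then, for $y\in Y$,*
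$$\operatorname{mult}_y\overline X=\frac1{\operatorname{aut}(X)}\sum_{\text{groupings of type }X}2^{\,\text{corank at }y}.\tag{2}$$
*The pair $(X,Y)$ is Whitney regular at $y_0$ if and only if all these coranks are constant on $Y$ near $y_0$.*

*Proof.* Over a Zariski neighborhood of $y$, the map $\mu$ is finite of degree $\operatorname{aut}(X)$ onto $\overline X$. The projection formula for multiplicities [8, Example 4.3.6] gives
$$\operatorname{aut}(X)\operatorname{mult}_y\overline X=\sum_{q\in\mu^{-1}(y)}e(I_q).$$
Here $I_q$ is the ideal generated by the components of $\mu-y$ in the local ring at $q$, and $e$ is the Samuel multiplicity.

Let $c$ be the corank at $q$. Choose local coordinates $(\xi,\eta_1,\dots,\eta_c)$ in which the $\xi$ are components of $\mu-y$. Then $I_q\subset J:=(\xi)+(\eta)^2$. By Corollary 3.3, every element of $J$ is $O(\|\mu-y\|)$, so it is integral over $I_q$ [13]. Ideals with the same integral closure have the same multiplicity. Hence
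$$e(I_q)=e(J)=e(\xi,\eta_1^2,\dots,\eta_c^2)=2^c,$$
which proves (2).

Each corank is upper semicontinuous in $y$. Thus the sum (2) is constant near $y_0$ only if every term is. The criterion follows from Lemmas 2.2(ii), 4.2 and 4.3. □

**Corollary 4.5.** *Let $\ell\ge2$. Whitney regularity fails at $x_1^2x_2^2(x_1+x_2)^2Q$ for every cubefree polynomial $Q$ coprime to $x_1x_2(x_1+x_2)$.*

*Proof.* With $l_i$ as in Example 1.1, consider $(l_1l_2l_3)^2Q$ for small $t$. Group it into $l_2l_3$, $l_1l_3$, $l_1l_2$ and the irreducible factors of $Q$ with their multiplicities. The first three degrees $\mathbf m_1,\mathbf m_2,\mathbf m_3$ are degrees of irreducible polynomials, so the grouping has the type of a stratum $X$.

A vector in $\ker d\mu$ is a tuple $(0,P_1,\dots,P_s)$ with $P_i(p)=0$ and $\sum a_iP_i/G_i=0$. If $G_i$ is a factor of $Q$, no other term has a pole along it, so $P_i=0$. The corank is therefore a constant minus the dimension of
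$$x_1\mathbb P^{\mathbf m_1}+x_2\mathbb P^{\mathbf m_2}+(x_1+x_2+t)\,\mathbb P^{\mathbf m_3}.\tag{3}$$
The first two summands give all polynomials of degree at most $\deg(l_1l_2l_3)$ that vanish on $x_1=x_2=0$. The third enlarges this space exactly when $t\ne0$. Theorem 4.4 applies. □

We can now verify Table 1, where $\operatorname{aut}(X)=6$. The first row has 6 ordered groupings of corank 0. The second has 9 of corank 5, with kernel given by $P_2=-P_1$ and $P_3=0$. The third has 6. Their corank is $16-10=6$ for $t\ne0$ and $16-9=7$ for $t=0$, by (3).

## 5 The threshold of Whitney regularity

We show that Corollary 4.5 accounts for all irregular total degrees and bidegrees. The first lemma removes the simple factors.

**Lemma 5.1.** *Write $y=RQ$, where $Q$ is the product of the factors of multiplicity one. If $R=1$, or if every grouping of $R(y_0)$ is transportable, then every grouping of $y_0$ is transportable.*

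*Proof.* Split $G_i=R_iQ_i$ accordingly. Write $F_i=Q_iH_i+D_i$, where $H_i\in\mathbb P^{\deg R_i}$ and $D_i\perp Q_i\mathbb P^{\deg R_i}$. If $Q_i=1$, then $D_i=0$.

Otherwise $a_i=1$, and $Q_i$ is coprime to $y/G_i$. Consider the linear map
$$(D,P)\longmapsto D\,F^a/F_i+Q_iP,\qquad D\in\mathbb P^{\mathbf m_i}\ominus Q_i\mathbb P^{\deg R_i},\quad P\in\mathbb P^{\deg(y/Q_i)}.$$
It is injective at the base point, so it is uniformly bounded below nearby. It takes the value $F^a-y$ at $D=D_i$ and $P=H_iF^a/F_i-y/Q_i$. Hence $D_i=O(\epsilon)$.

In particular $H_i(p)=1+O(\epsilon)$, so we may normalize $H_i$ at the cost of changing $D_i$ by $O(\epsilon)$. Now $QH^a=QR+O(\epsilon)$, and therefore $H^a=R+O(\epsilon)$. Transport $H$ to $H'$, keeping $H_i'=1$ where $R_i=1$. Then $F_i'=Q_i(y')H_i'+D_i$ has the required properties. □

**Lemma 5.2.** *Let $\ell=2$ and use the bidegree. Suppose that $y_0=Ag^e$, where $A\in\mathbb C[x_1]$, the polynomial $g$ is irreducible of degree $(d,1)$, and $e\in\{0,2,3\}$. Then every grouping of $y_0$ is transportable.*

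*Proof.* Write $x=x_1$, $y=Ag^e$ and $y'=A'g'^e$. Primes mark the objects attached to $y'$.

*Step 1: moving roots.* Fix disjoint closed discs $\mathbb D_\beta$ centered at the distinct roots of $A(y_0)$ and avoiding the first coordinate of $p$. Let $\zeta_\beta$ and $\zeta_\beta'$ be the roots of $A$ and $A'$ in $\mathbb D_\beta$. Below, $B$ denotes a normalized polynomial in $x$, of bounded degree, with all roots near the centers. Let $B'$ be the normalized polynomial obtained by adding $\zeta_\beta'-\zeta_\beta$ to its roots in $\mathbb D_\beta$.

The factor that collects the roots of a polynomial in a disc depends holomorphically on the polynomial. Thus $B\mapsto B'$ is holomorphic in $(B,y,y')$. It is multiplicative and takes $A$ to $A'$. This settles the case $e=0$.

*Step 2: a linear transport.* The two coefficients of $g$ with respect to $x_2$ are coprime in $\mathbb C[x]$. Bézout's identity gives $\tilde g\in\mathbb P^{(d,1)}$, locally holomorphic in $g$, such that $g,\tilde g$ form a $\mathbb C[x]$-basis of $\mathbb C[x]+\mathbb C[x]x_2$. Put $T=\tilde g/g$, and for $n\le3$ put
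$$L(B,n)=\{P/(Bg^n):\ \deg P\le\deg(Bg^n)\}.$$
Every $W\in L(B,n)$ has a unique expansion $\sum_{j=0}^nW^{[j]}(x)T^j$ with $BW^{[j]}\in\mathbb C[x]$. Let $\|W^{[j]}\|$ be the maximum modulus on a fixed large circle, and let $\|W\|=\max_j\|W^{[j]}\|$. This norm is uniformly equivalent to $\|P\|$. Both norms are multiplicative up to constants.

Partial fractions give
$$W=W^\circ+\sum_\beta W_{(\beta)},\qquad W_{(\beta)}=\sum_jP_{\beta j}(x)T^j,$$
where $P_{\beta j}$ is the sum of the principal parts of $W^{[j]}$ in $\mathbb D_\beta$. Counting degrees shows that $W_{(\beta)}\in L(B_\beta,n)$, where $B_\beta$ is the factor of $B$ with roots in $\mathbb D_\beta$. Hence $W^\circ\in L(1,n)$. Cauchy's formula on $\partial\mathbb D_\beta$ bounds all the parts by $O(\|W\|)$.

Choose linear isomorphisms $\tau:L(1,3)\to L'(1,3)$ that are holomorphic in $(y,y')$, equal the identity for $y'=y$, and carry each $L(1,n)$ to $L'(1,n)$. Define
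$$\mathcal TW=\tau W^\circ+\sum_{\beta,j}P_{\beta j}(x-\zeta'_\beta+\zeta_\beta)\,T'^j.$$
This linear operator is independent of $B$ and $n$, holomorphic in $y'$, and the identity for $y'=y$. It maps $L(B,n)$ to $L'(B',n)$ with uniformly bounded norm.

We also need the estimate
$$\|W\|=O\Big(\max_{j\ge1}\|W^{[j]}\|\Big)\quad\text{if }W(p)=0\text{ and }W^{[0]}\in\mathbb C[x].\tag{4}$$
Indeed, the right side bounds each $W_{(\beta)}$. It therefore bounds $W^\circ(p)$ and the coefficients of $W^\circ$ with $j\ge1$. These data determine an element of $L(1,3)$, because the only polynomials in $x$ in that space are constants. The bound is uniform by continuity in $g$.

*Step 3: reduction.* Let $n_i$ be the exponent of $g$ in $G_i$. The $T^0$-coefficient of $F_i/g^{n_i}$ is a polynomial in $x$ of bounded degree, close to $G_i/g^{n_i}$. Let $A_i$ be its normalized factor with roots in the discs. By Rouché's theorem, $\deg(A_ig^{n_i})=\mathbf m_i$. Hence
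$$F_i=A_i\,g^{n_i}(1+W_i),\qquad W_i\in L(A_i,n_i),$$
and $W_i$ satisfies the hypothesis of (4). In particular, $W_i=0$ if $n_i=0$.

The $T^0$-coefficient of $F^a/g^e$ is $A+O(\epsilon)$. It follows that $\prod A_i^{a_i}=A+O(\epsilon)$, and then that
$$\prod(1+W_i)^{a_i}=1+O(\epsilon).\tag{5}$$
Step 1 gives $\prod A_i'^{a_i}=A'+O(\epsilon)$. So it suffices to find bounded $W_i'\in L'(A_i',n_i)$ that satisfy (5), are holomorphic in $y'$, and equal $W_i$ at $y'=y$. We then put $F_i'=A_i'g'^{n_i}(1+W_i')$.

Let $\delta=\epsilon^{1/e}$. For $x$ on the large circle, the left side of (5) is a polynomial in $T$ of degree at most $e$. The reciprocals of its roots are $O(\delta)$. With (4), this gives
$$W_i^{[j]}=O(\delta^j)\quad(j\ge1),\qquad W_i=O(\delta).\tag{6}$$

*Step 4: the cases.* List the $W_i$ with $n_i>0$, repeating each one $a_i$ times. If $e=2$, or if the list has one entry, then by (6) condition (5) says that the sum of the list is $O(\epsilon)$. We take $W_i'=\mathcal TW_i$. Two cases remain, both with $e=3$.

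Suppose the list is $W_1,W_2,W_3$, with all $n_i=1$. Let $\omega=\exp(2\pi\sqrt{-1}/3)$ and put
$$S=W_1+W_2+W_3,\qquad S_\pm=W_1+\omega^{\pm1}W_2+\omega^{\pm2}W_3.$$
Then
$$\prod(1+W_i)=1+S+\tfrac13(S^2-S_+S_-)+W_1W_2W_3.\tag{7}$$
By (5) and (6), $S=O(\delta^2)$, and hence $S-\frac13S_+S_-=O(\epsilon)$. The coefficient of $T^2$ gives $\|S_+^{[1]}\|\|S_-^{[1]}\|=O(\epsilon)$. By (4), $\|S_+\|\|S_-\|=O(\epsilon)$, and therefore $S=O(\epsilon)$. The linear operator $\mathcal T$ preserves these last two estimates. By (7), the functions $W_i'=\mathcal TW_i$ satisfy (5).

Suppose finally that the list is $W_1,W_2$, with $n_1=2$ and $n_2=1$. There is $U\in L(A_1,1)$ with $W_1=U+O(\delta^2)$. To see this, use $W_1^{[2]}=O(\delta^2)$ to drop the $T^2$-terms of the principal parts. For the part $W_1^\circ$, note that $W\mapsto W^{[2]}$ has constant rank on $L(1,2)$, with kernel $L(1,1)$. From (5) we now get
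$$W_2=-U+O(\delta^2),\qquad W_1+W_2-U^2=O(\epsilon).$$
Put
$$W_1'=\mathcal TW_1+(\mathcal TU)^2-\mathcal T(U^2),\qquad W_2'=\mathcal TW_2.$$
The correction term is $O(\delta^2)$ and vanishes at $y'=y$. It lies in $L'(A_1',2)$, because
$$U^2-\sum_\beta U_{(\beta)}^2\in L(A_1,2),\qquad(\mathcal TU)^2-\sum_\beta(\mathcal TU_{(\beta)})^2\in L'(A_1',2),$$
and $\mathcal T(U_{(\beta)}^2)=(\mathcal TU_{(\beta)})^2$. Since $W_1'W_2'=-(\mathcal TU)^2+O(\delta^3)$, we obtain
$$W_1'+W_2'+W_1'W_2'=\mathcal T(W_1+W_2-U^2)+O(\delta^3)=O(\epsilon).\qquad\square$$

**Theorem 5.3 (Whitney Threshold Theorem).** *Let $\ell\ge2$.*

*(i) The factorization stratification in total degree $d$ is Whitney regular if and only if $d\le5$.*

*(ii) For $\ell=2$, the stratification in bidegree $(m_1,m_2)$ is Whitney regular if and only if $\min(m_1,m_2)\le3$.*

*(iii) The stratification is not Whitney regular for any $\ell$-tuple degree with at least two entries greater than three.*

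*Proof.* The polynomial $x_1^2x_2^2(x_1+x_2)^2$ has total degree 6 and $\ell$-tuple degree $(4,4,0,\dots,0)$. Corollary 4.5, with $Q$ squarefree of the remaining degree, proves all the negative assertions. For the positive ones, Lemmas 4.2 and 5.1 reduce us to showing that all groupings of the repeated part $R\ne1$ are transportable.

Let $d\le5$. Then $R$ is either the square of an irreducible quadratic $q$ or a product of powers of at most two linear polynomials. The groupings of $q^2$ are a single factor $q^2$, the factor $q$ with exponent two, and two factors $q$. Their coranks are $0$, $0$ and $\binom{\ell+2}2-1$ for every $q$, so Lemma 4.3 applies.

In the linear case, homogenize. The at most two linear factors are linearly independent. Hence there are linear substitutions $\gamma$, holomorphic in $(y,y')$ and equal to the identity for $y'=y$, that take each $g_j(y)$ to $g_j(y')$. With $F_i'=\gamma F_i$ we have $F'^a-y'=\gamma(F^a-y)$, as required.

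For (ii), assume $m_2\le3$. At most one repeated factor involves $x_2$. Such a factor is linear in $x_2$ and has multiplicity 2 or 3. Lemma 5.2 applies. □

## 6 Powers of smooth curves

The failures found so far occur where the hypersurface changes its topology. We now construct failures at which it does not.

For positive integers $a$ and $b$, put
$$\theta=\frac ab,\qquad k=3a+2b,\qquad\lambda=\frac{6k^2}{(a+b)(2a+b)},\qquad j_{a,b}=\frac{\lambda(\lambda-24)^3}{\lambda-27}.$$
Define symmetric forms $h_i$ in $u=(u_1,u_2,u_3)$ by
$$\prod_{i=1}^3(1+tu_i)^{-\theta}=\sum_{i\ge0}h_i(u)\,t^i.$$

**Lemma 6.1.** *The plane cubic $\mathcal E=\{h_3=0\}$ is smooth, with $j$-invariant $j_{a,b}$, and $h_4$ does not vanish identically on it.*

*Proof.* In terms of the elementary symmetric functions $e_i$,
$$h_3/\theta=-e_3+(\theta+1)e_1e_2-\tfrac16(\theta+1)(\theta+2)e_1^3.$$
The invertible substitution $U_i=(\theta+1)e_1-u_i$ turns this into
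$$U_1U_2U_3-(U_1+U_2+U_3)^3/\lambda.$$
Setting $U_3=1$, $U_2=\eta$ and $U_1+U_2+U_3=-\lambda^{1/3}\xi$ gives the Weierstrass equation $\eta^2+\lambda^{1/3}\xi\eta+\eta=\xi^3$. Its discriminant is
$$\lambda-27=-\frac{9\theta+3}{(\theta+1)(2\theta+1)}\neq0,$$
and its $j$-invariant is $j_{a,b}$.

If $h_3$ divided $h_4$, the quotient would be a multiple of $e_1$ by symmetry. But $h_4=\frac12\theta(\theta+1)e_2^2\neq0$ modulo $e_1$. □

**Theorem 6.2 (Exceptional Modulus Theorem).** *Let $\ell=2$, and let $\mathbf n$ be the total degree $3$ or the bidegree $(2,2)$. Suppose that $g_0\in\mathscr P^{\mathbf n}$ defines a smooth curve, in $\mathbb{CP}^2$ or $\mathbb{CP}^1\times\mathbb{CP}^1$ respectively, with $j$-invariant $j_{a,b}$. Let $Y$ and $X$ be the strata with structures $\mathbf n^k$ and $\mathbf n^a\,\mathbf n^a\,\mathbf n^a\,(2\mathbf n)^b$, where $k=3a+2b$. Then $(X,Y)$ is not Whitney regular at $g_0^k$.*

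*Proof.* We may assume that $g_0$ is normalized. Let $\mathcal U=\{P\in\mathbb P^{\mathbf n}:P(p)=0\}$. Its dimension $N$ is 9 or 8, and
$$\dim X=3N+\dim\mathbb P^{2\mathbf n}.$$
We show that the set $C(g_0^k)$ of Lemma 2.2(ii) has larger dimension.

*Step 1: a map to $\mathcal E$.* For normalized $g$ near $g_0$, let $\mathcal C_g$ be the smooth genus one curve that it defines. Let $\mathcal L$ be the restriction of $\mathcal O(\mathbf n)$ to $\mathcal C_g$, which has degree $N$. Restriction $\mathcal U\to H^0(\mathcal C_g,\mathcal L)$ is injective because $g\notin\mathcal U$. By Riemann–Roch it is bijective.

Choose an isomorphism $\varphi:\mathcal C_{g_0}\to\mathcal E$. The bundle $\mathcal L\otimes\varphi^*\mathcal O(-1)$ has positive degree, so it has a nonzero section. Multiplying the three coordinates of $\varphi$ by this section gives $u^0\in\mathcal U^3$, with linearly independent entries, such that $g_0$ divides $h_3(u^0)$.

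*Step 2: an excess of dimension.* Fix a complement $\Xi$ of $g_0\mathbb P^{2\mathbf n}$ in $\mathbb P^{3\mathbf n}$. For $g$ near $g_0$ and $u\in\mathcal U^3$, write
$$h_3(u)=g\,q(g,u)+M(g,u),\qquad q\in\mathbb P^{2\mathbf n},\quad M\in\Xi.$$
Both $q$ and $M$ are holomorphic. The set
$$\{(g,u,\xi,t):\ t\ne0,\ t\xi=M(g,u)\}$$
is a graph of dimension $4N+1$. Its closure is an irreducible analytic set. The slice $\Gamma$ of this closure at $t=0$ has pure dimension $4N$ and contains $(g_0,u^0,0)$. We replace $\Gamma$ by a small connected neighborhood of that point.

On $\Gamma$ we have $M=0$, so $u$ defines a nonconstant morphism $\mathcal C_g\to\mathcal E$. Only countably many elliptic curves are isogenous to $\mathcal E$. The continuous function $j(\mathcal C_g)$ is therefore constant on $\Gamma$. It is not constant on the $N$-dimensional space of normalized $g$ near $g_0$. Thus $\Gamma$ lies over a hypersurface in that space, and its fiber $\Gamma_0$ over $g_0$ satisfies
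$$\dim\Gamma_0\ge4N-(N-1)=3N+1.\tag{8}$$

*Step 3: limits of secants.* For a point of the graph and $v\in\mathbb P^{2\mathbf n}$, put $F_i=g+tu_i$ for $i=1,2,3$, and
$$F_4=g^2+t\,h_1(u)g+t^2h_2(u)+t^3q+t^4v,\qquad w=g^2v-g\xi-h_4(u).$$
Since $h_3(u)=gq+t\xi$, on a neighborhood of $p$ we have
$$F_4/g^2=\prod_{i=1}^3(1+tu_i/g)^{-\theta}+t^4w/g^4+O(t^5),$$
uniformly for bounded $u,\xi,v$. Hence the polynomial $f=(F_1F_2F_3)^aF_4^b\in\overline X$ satisfies
$$f=g^k+b\,t^4g^{k-4}w+O(t^5).$$
Letting $t\to0$ along the graph shows that $b\,g_0^{k-4}w\in C(g_0^k)$ for every $(u,\xi,v)\in\Gamma_0\times\mathbb P^{2\mathbf n}$.

*Step 4: counting the limits.* We claim that $(u,\xi,v)\mapsto w$ has countable fibers on $\Gamma_0\times\mathbb P^{2\mathbf n}$. The polynomial $w$ determines the restriction of $h_4(u)$ to $\mathcal C_{g_0}$, which is a nonzero section by Lemma 6.1. Fix a zero $o\in\mathcal E$ of $h_4$. The morphism defined by $u$ is surjective, and it must send one of the finitely many zeros of this section to $o$. There are only countably many such morphisms between two genus one curves.

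For each of them, the section $h_4(u)$ determines $u$ up to a fourth root of unity. Then $w$ determines $g_0v-\xi$, and hence both $v$ and $\xi\in\Xi$. This proves the claim.

By (8), the set $C(g_0^k)$ contains a complex manifold of dimension at least $3N+1+\dim\mathbb P^{2\mathbf n}=\dim X+1$. Lemma 2.2(ii) rules out Whitney regularity. □

**Corollary 6.3.** *In two variables and total degree 15, Whitney regularity fails at the fifth power of every smooth plane cubic with $j=-25/2$. The $j$-invariants of the smooth cubics having some irregular power include a dense subset of the negative real axis.*

*Proof.* For $a=b=1$ we have $k=5$, $\lambda=25$ and $j_{1,1}=-25/2$. In general $j_{a,b}$ is the value at $a/b$ of a continuous function of $\theta>0$. This function tends to $0$ as $\theta\to0$ and to $-\infty$ as $\theta\to\infty$. □

All smooth plane cubics have the same embedded topological type. Consequently, subdividing the factorization manifolds of degree 15 by the topological type of the projective curve does not produce a Whitney stratification. A Whitney refinement has to distinguish smooth curves by their moduli.

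## 7 Conclusions

Factorization manifolds form a topological stratification in the full sense. Any two polynomials with the same structure have neighborhoods that are homeomorphic with all factorization structures preserved. The appropriate measure of distance to a manifold is the weighted residual (1). With the Euclidean residual, regularity in several variables ends at total degree six and, in two variables, at bidegree $(4,4)$. In higher degrees it depends on the moduli of smooth factors.

Two questions remain open. We have not classified the Whitney regular $\ell$-tuple degrees with $\ell\ge3$ and at most one entry above three. We also do not know whether every smooth plane cubic with algebraic $j$-invariant has an irregular power. For each fixed exponent only finitely many $j$-invariants can occur, because the irregular points are projectively invariant and lie in a proper algebraic subset of the stratum [16].
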